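# The Stable Big Data Newsvendor: What Uniform Stability Costs and How to Achieve It Efficiently

Claude

*Autonomous unpublished manuscript*

We ask how insensitive a feature-based newsvendor rule can be to each of its $n$ observations while competing with the best linear rule in $p$ features. The data are iid, demand lies in $[0,\bar D]$, and the unit shortage and holding costs are $b$ and $h$. Neither the features nor the coefficients are assumed bounded. Rudin and Vahn (2015) stated that their linear program is uniformly stable with parameter $\alpha_n=\bar D(b\vee h)^2p/((b\wedge h)n)$. We show that this is false, and that $\alpha_n$ instead sets the price of stability: every $\alpha$-stable algorithm has worst-case regret at least a constant times

$$\Phi(\alpha)=\min\Big\{(b\wedge h)\bar D,\ \ \bar D\sqrt{bhp/n}+(b\wedge h)\bar D\,\alpha_n/\alpha\Big\}.$$

We give two $\alpha$-stable algorithms. The first, a deterministic average of quadratic programs, has regret $O(\Phi(\alpha))$ against linear rules whose orders stay in $[0,\bar D]$. The second, our main result, has regret $O(\Phi(\alpha)\log(e+n/p))$ against all linear rules. Its rule is the mean of a randomized polynomial-time procedure and is evaluated by Monte Carlo. The earlier approaches we know of need norm bounds, lose a square root, or take time exponential in $p$.

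*Key words:* newsvendor, quantile regression, uniform stability, minimax regret, log-concave sampling

## 1. Introduction

A newsvendor who learns from data wants orders that are nearly optimal and that do not hinge on any single record. *Uniform stability* [Bousquet and Elisseeff (2002)] formalizes the second requirement. It limits the effect of one observation on the cost of any future order, whatever the rest of the data may be.

Rudin and Vahn (2015), in a paper later published in revised form as Ban and Rudin (2019), built their analysis of the feature-based newsvendor on this notion. Their Proposition 2 asserts that the cost-minimizing linear rule is uniformly stable with parameter

$$\alpha_n=\frac{\bar D(b\vee h)^2}{b\wedge h}\,\frac pn. \tag{1}$$

The appeal of (1) is that it involves neither the size of the features nor the size of the coefficients. Those sizes are hard to control when prices, calendar indicators and their products enter one model. The assertion is incorrect, however (Appendix B). In this paper we determine how much stability of this scale-free kind is possible, what it costs, and whether it can be obtained efficiently.

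One known route to stability is regularization [Bousquet and Elisseeff (2002), Shalev-Shwartz et al. (2010)]. Take $b=h=\bar D=1$ for this discussion. Ridge regression buys stability $\alpha$ at an added regret of order $\|w\|^2\sup\|x\|^2/(\alpha n)$ against the rule $w\cdot x$. This quantity is unbounded even for $p=2$. The stable noisy gradient methods of Ullah et al. (2021) also need norm bounds, and bounded features remain a standard assumption in newsvendor guarantees [e.g., Yuan and Wang (2026)].

A second route is to fit $1/\alpha$ disjoint subsamples and average the results [see Elisseeff et al. (2005), Dwork and Feldman (2018)]. This is efficient and scale-free, but each fit sees only $\alpha n$ records. Regret $\varepsilon$ then takes on the order of $p/(\alpha\varepsilon^2)$ observations. Bagging with larger subsamples is stable on average over the deleted record [Soloff et al. (2024)], which is a weaker property.

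The nearest result to ours is due to Dagan and Feldman (2020). For binary classes of VC dimension $p$, they showed that $\tilde O(p/(\alpha\varepsilon)+p/\varepsilon^2)$ observations suffice and that this is nearly tight. Their algorithm builds a net of the class from a random subsample and selects from it with the exponential mechanism. The net has size exponential in $p$. We obtain the same sample size for the newsvendor, and hence for linear quantile regression with bounded responses, in polynomial time. To our knowledge, this is the first efficient method to do so without conditions on the features or the competing rule.

### Summary of Contributions

In Sec. 2, we present two algorithms. The first, (NV-CW), regularizes in coordinates learned from small blocks of the data. Its analysis covers competitors whose orders lie in $[0,\bar D]$. In a misspecified model the best linear rule need not be of this kind, because low cost controls only the first moment of its orders. Appendix B shows that no fixed feature map removes this obstacle from the analysis.

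The second algorithm, (NV-EW), therefore lets the geometry evolve with the fit. It maintains a log-concave distribution over rules. Records on which these rules roughly agree enter through a noisy gradient. Records on which they disagree widely are sampled only rarely, and serve only to penalize orders outside $[0,\bar D]$. This division of the records is the main new idea.

In Sec. 3, we prove that $\Phi(\alpha)$ is the minimax regret of $\alpha$-stable algorithms. This holds up to absolute constants against in-range linear rules, and up to a factor $\log(e+n/p)$ against all linear rules. The central result, Theorem 3, holds for every data set and involves no sampling assumption.

Several ingredients are borrowed. Protecting one part of the data by subsampling and the rest by noise follows Dagan and Feldman (2020). Noisy gradients come from private optimization [Bassily et al. (2014)], where auxiliary data have also been used to choose the geometry [Amid et al. (2022)]. Covariance norms for exponential weights appear in Bubeck and Eldan (2015), and noise scaled by the inverse covariance appears in Eldan (2013). Our leverage argument is of the kind used by Forster and Warmuth (2002). The lower bound adapts known arguments for stable prediction, together with Assouad's method, to asymmetric costs.

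## 2. Solving the Newsvendor under a Stability Constraint

### 2.1. The Feature-Based Problem

A record is a pair $(x,d)$ with $x\in\mathbb R^p$, $x^1=1$ and $d\in[0,\bar D]$. Ordering $q$ costs

$$C(q;d)=b(d-q)^++h(q-d)^+,\qquad b,h>0.$$

For a rule $q(\cdot)$, let $R(q)$ be its expected cost under the unknown distribution $P$, and $\hat R(q)$ its average cost on the sample $S=((x_i,d_i))_{i\le n}$. We identify $w\in\mathbb R^p$ with the rule $w\cdot x$. The linear program of Rudin and Vahn has value

$$\mathrm{LP}(S)=\min_{w\in\mathbb R^p}\hat R(w).$$

Let $\mathrm{cl}(q)$ be the point of $[0,\bar D]$ nearest to $q$. Then

$$C(q;d)=C(\mathrm{cl}(q);d)+o(q),\qquad o(q):=b(-q)^++h(q-\bar D)^+. \tag{2}$$

The *overshoot* $o$ is convex and does not depend on the demand.

### 2.2. Stability and Regret

An algorithm $A$ maps a sample $S$ to a rule $A_S$, which need not be linear. Two samples are *neighbors* if they differ in one record.

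**Definition 1 (Uniform stability).** An algorithm is $\alpha$-stable if $|C(A_S(x);d)-C(A_{S'}(x);d)|\le\alpha$ for all neighbors $S,S'$ and all $(x,d)$. For a randomized algorithm, each cost is first averaged over the internal randomness.

Rudin and Vahn delete a record instead of replacing it. Stability $\alpha$ under deletion implies stability $2\alpha$ in our sense. Conversely, deletion is a case of replacement if the gap is filled with a fixed dummy record.

For $S$ drawn iid from $P$, the *regret* is

$$\mathrm{Reg}(A,P)=\mathbb E R(A_S)-\inf_{w\in\mathbb R^p}R(w).$$

We write $\mathrm{Reg}^\circ$ when the infimum is restricted to *in-range* rules, meaning those with $0\le w\cdot x\le\bar D$ almost surely. Thus $\mathrm{Reg}^\circ\le\mathrm{Reg}$, with equality when the conditional critical quantile of demand is linear.

The *default rule* orders $\bar D$ if $b\ge h$ and $0$ otherwise. It is linear and $0$-stable, and it costs at most $(b\wedge h)\bar D$.

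In the algorithms and proofs we choose units so that $\bar D=b\vee h=1$, and we put $\beta=b\wedge h$. The cost is then $1$-Lipschitz in $q$, and

$$\Phi(\alpha)=\min\{\beta,\ \sqrt{\beta p/n}+p/(\alpha n)\}.$$

The letter $c$ denotes an absolute constant that may change between appearances. Running time counts real arithmetic operations, elementary functions and draws from fixed one-dimensional distributions.

We write $\|y\|_H^2=y^\top Hy$. If $G\succeq0$ has range $V$ of dimension $r$, a *whitening* of $G$ is an $r\times p$ matrix $U$ with rows in $V$ and $UGU^\top=I_r$. It maps $V$ bijectively onto $\mathbb R^r$, and $\|Ux\|^2=x^\top G^+x$ for $x\in V$.

### 2.3. Cross-Whitened Regularization

A *design* on a list of vectors is a convex combination of their matrices $xx^\top$. Call a design $G$ *balanced* if its range is the span of the list, of dimension $r$, and $x^\top G^+x\le r+1$ for every vector in the list. Khachiyan (1996) computes such a design in a number of operations polynomial in $p$ and the length of the list.

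**Algorithm 1 (NV-CW).** Fix an integer $2\le B\le n$ and $B$ disjoint blocks of $\lfloor n/B\rfloor$ indices. For each block $J$:

1. Compute a balanced design $G$ on the block's features, with range $V$ and whitening $U$.
2. Set $\varphi_J(x)=(1,\,Ux/\sqrt{14p})$ if $x\in V$ and $\|Ux\|^2\le14p$. Otherwise set $\varphi_J(x)=(1,0)$.
3. Solve the quadratic program
$$v_J=\arg\min_v\ \sum_{i\notin J}C(v\cdot\varphi_J(x_i);d_i)+\frac B2\|v\|^2 .$$

Return $A_S(x)=B^{-1}\sum_J\mathrm{cl}(v_J\cdot\varphi_J(x))$.

Each fit uses at least half of the data, while each record affects the coordinates of at most one fit.

### 2.4. Exponential Weights with Range Corrections

**Algorithm 2 (NV-EW).** Fix an integer $k$ with $1000\le k\le n/p$, and set

$$\lambda=1/k,\qquad m=pk,\qquad T=pk^2,\qquad \eta=\lambda/(1-8\lambda).$$

*Pilot.* Draw $m$ indices uniformly with replacement, and call their features $\tilde x_1,\dots,\tilde x_m$. Let $V$ be their span, $r=\dim V$, and $U$ a whitening of $\sum_j\tilde x_j\tilde x_j^\top$. Put $y_i=Ux_i$. Record $i$ is *retained* if $x_i\in V$ and $\|y_i\|\le1$. On the cube $Q=[-3n^2,3n^2]^r$, define

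$$F_1(v)=\lambda\sum_{j=1}^m|v\cdot U\tilde x_j|.$$

*Rounds $t=1,\dots,T$.* Let $\pi_t$ be the density on $Q$ proportional to $e^{-F_t}$, with mean $\bar v_t$ and covariance $\Sigma_t$. Using only $F_t$ and fresh randomness, compute $\mu_t$ and $H_t\succ0$ such that, with probability at least $1-\lambda/T$,

$$\Sigma_t\preceq H_t\preceq2\Sigma_t,\qquad\|\mu_t-\bar v_t\|_{\Sigma_t^{-1}}\le\lambda. \tag{3}$$

This guarantee is needed only as long as (3) has held in all earlier rounds. A retained record is *uncertain* if $\|y_i\|_{H_t}>150$, and *settled* otherwise. Now take one of two steps.

- **Range step, with probability $8\lambda$.** Draw a uniform index $i$. If record $i$ is uncertain, set $F_{t+1}(v)=F_t(v)+o(v\cdot y_i)/8$. Otherwise set $F_{t+1}=F_t$.

- **Gradient step, with probability $1-8\lambda$.** Set $F_{t+1}(v)=F_t(v)+a_t\cdot v$, where
$$a_t=\eta g_t+T^{-1/2}H_t^{-1/2}\zeta_t,\qquad g_t=\frac1n\sum_{i\text{ settled}}C'(\mu_t\cdot y_i;d_i)\,y_i .$$
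Here $C'$ is the right derivative in $q$, and $\zeta_t$ has independent coordinates with density $\cos^2(\pi z/2)$ on $[-1,1]$. A Cholesky factor may replace the symmetric square root.

*Output.* Draw $\tau$ uniformly from $\{1,\dots,T\}$ and put $W=U^\top\mu_\tau$. The *sampled rule* is $\mathrm{cl}(W\cdot x)$. The *mean rule* is

$$A_S(x)=\mathbb E_W\,\mathrm{cl}(W\cdot x).$$

The mean rule is deterministic and does not depend on the order of the records. Averaging $N$ independent sampled rules approximates it, uniformly in $x$, with expected error at most $c\sqrt{p/N}$. This follows from the VC inequality for halfspaces, since $\mathrm{cl}(W\cdot x)=\int_0^1\mathbf 1\{W\cdot x>s\}\,ds$.

## 3. Bounds on Stability and Out-of-Sample Cost

We state the results in the original units. The proofs are in Appendix A. We begin with what no algorithm can do.

**THEOREM 1 (Lower bound).** *For all $n,p\ge1$ and $\alpha>0$, every $\alpha$-stable algorithm, randomized or not, has $\mathrm{Reg}^\circ(A,P)\ge\Phi(\alpha)/64$ for some $P$ with binary features and a linear conditional critical quantile.*

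At $\alpha=\alpha_n$ the bound is $(b\wedge h)\bar D/64$ for every $n$. An algorithm with the stability asserted in (1) would therefore be, in the worst case, within a constant factor of ignoring the data.

Next come the results for (NV-CW).

**PROPOSITION 1 (Uniform stability of (NV-CW)).** *(NV-CW) is $\alpha$-stable with $\alpha=5(b\vee h)\bar D/B$.*

**THEOREM 2 (Comparison of (NV-CW) with in-range rules).** *For every $P$,*

$$\mathrm{Reg}^\circ(A,P)\le17(b\vee h)\bar D\,\frac{pB}{n}+\frac{4(b\wedge h)\bar D}{B}.$$

The usual stability argument would put $b\vee h$ in the second term. Having $b\wedge h$ there is what yields the optimal dependence on asymmetric costs.

We now turn to (NV-EW), which competes with every linear rule.

**PROPOSITION 2 (Uniform stability of (NV-EW)).** *On neighboring samples, the laws of $W$ are within total variation distance $1000pk/n$. Hence the sampled rule and the mean rule are both $\alpha$-stable with $\alpha=1000(b\vee h)\bar D\,pk/n$.*

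**THEOREM 3 (Comparison of (NV-EW) with the linear program).** *The vector $W$ can be drawn in time polynomial in $n$ and $p$. For every sample $S$,*

$$\hat R(A_S)\le\mathbb E_W\hat R\big(\mathrm{cl}(W\cdot x)\big)\le\mathrm{LP}(S)+c\,(b\vee h)\bar D\,\frac{\log k}{k}.$$

The linear program may be arbitrarily ill-conditioned, and its solution may be determined by a single record. Its value can nevertheless be approached by a rule on which no record has much influence. That value also bounds the future cost of the stable rule.

**THEOREM 4 (Generalization bound for (NV-EW)).** *Let $\Lambda=p\log(en/p)+\log(1/\delta)$. For every $P$, with probability at least $1-\delta$ over the iid sample,*

$$R(A_S)\le\mathbb E_WR\big(\mathrm{cl}(W\cdot x)\big)\le\mathrm{LP}(S)+c\bar D\left[(b\vee h)\Big(\frac{\log k}{k}+\frac\Lambda n\Big)+\sqrt{\frac{bh\Lambda}{n}}\right].$$

Tuning $B$ and $k$ matches Theorem 1.

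**COROLLARY 1 (The price of stability).** *For all $n,p\ge1$ and $\alpha>0$:*

*(i) There is a deterministic polynomial-time $\alpha$-stable algorithm with $\sup_P\mathrm{Reg}^\circ\le c\,\Phi(\alpha)$.*

*(ii) There is a randomized polynomial-time $\alpha$-stable algorithm with $\sup_P\mathrm{Reg}\le c\,\Phi(\alpha)\log(e+n/p)$. Its mean rule is deterministic, symmetric and $\alpha$-stable, and obeys the same regret bound.*

The two terms of $\Phi$ are equal at $\alpha=(b\vee h)^2\bar D\sqrt{p/(bhn)}$. Down to this level, stability is free up to the factors in the corollary. Below it, regret grows like $1/\alpha$, and it reaches the order of the default rule's guarantee at $\alpha=\alpha_n$.

For example, with $b=h=\bar D=1$, stability and regret can both be of order $\sqrt{p/n}$, up to the logarithm. Averaging disjoint subsamples at that stability guarantees only regret $(p/n)^{1/4}$.

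## 4. Conclusion

With bounded demand, a feature-based newsvendor can be made uniformly stable with no bounds on features or coefficients. The added worst-case regret is of order $(b\wedge h)\bar D\min\{1,\alpha_n/\alpha\}$, and this tradeoff is attainable in polynomial time, up to a logarithm when all linear rules compete.

Three limitations remain. We do not know whether that logarithm is necessary. The mean rule of (NV-EW) is exactly stable, but we compute it only to Monte Carlo accuracy. Finally, the constants and running time of (NV-EW) are large, so (NV-CW) is the more practical method.

## Appendix A: Proofs of the Results in Sec. 3

### A.1. The lower bound

By (2), $C(q;0)-C(q;1)=(b+h)\,\mathrm{cl}(q)-b$. An $\alpha$-stable algorithm therefore satisfies, for neighbors $S,S'$ and every $x$,

$$|\mathbb E\,\mathrm{cl}(A_S(x))-\mathbb E\,\mathrm{cl}(A_{S'}(x))|\le\gamma:=\frac{2\alpha}{b+h}, \tag{4}$$

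where the expectations are over internal randomness.

*Proof. (Of Theorem 1)* Reflecting demands and orders about $1/2$ if necessary, assume $b=1\ge h$. Put $\rho=h/(b+h)\le1/2$ and

$$\varepsilon=\min\Big\{\frac12,\ \max\Big\{\frac{p}{4\gamma n\rho},\sqrt{\frac{p}{32n\rho}}\Big\}\Big\}.$$

Let $x$ be uniform on the $p$ linearly independent vectors $e_1,e_1+e_2,\dots,e_1+e_p$. For $\sigma\in\{\pm1\}^p$, let demand at the $j$th vector be Bernoulli with mean $\theta_j=\rho(1+\sigma_j\varepsilon)$.

An order $q\in[0,1]$ at that vector has expected cost $b\theta_j-h\varepsilon\sigma_jq$. The optimal order is thus $\mathbf 1\{\sigma_j=1\}$, and these orders form an in-range linear rule.

Fix $j$ and the other signs. Let $q_\pm$ be the algorithm's expected clipped order at the $j$th vector when $\sigma_j=\pm1$. We bound $q_+-q_-$ in two ways.

- The two samples can be coupled to differ in $2n\rho\varepsilon/p$ records on average. By (4), $q_+-q_-\le2\gamma n\rho\varepsilon/p$.
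- The KL divergence between the two sample laws is at most $(n/p)(2\rho\varepsilon)^2/(\rho/4)=16n\rho\varepsilon^2/p$. By Pinsker's inequality, $q_+-q_-\le\varepsilon\sqrt{8n\rho/p}$.

By the choice of $\varepsilon$, one of these bounds is at most $1/2$. The regret at the $j$th vector, averaged over $\sigma_j$, is therefore at least $h\varepsilon(1-q_++q_-)/2\ge h\varepsilon/4$. Averaging over $j$ and $\sigma$, some $\sigma$ has regret at least

$$\frac{h\varepsilon}4\ge\frac1{32}\min\Big\{h,\max\Big\{\frac p{\alpha n},\sqrt{\frac{hp}n}\Big\}\Big\}\ge\frac{\Phi(\alpha)}{64}.\qquad\square$$

### A.2. Results for (NV-CW)

*Proof. (Of Proposition 1)* Note that $\|\varphi_J\|^2\le2$. Suppose the replaced record is outside $J$, so that $\varphi_J$ is unchanged. Adding the strong convexity inequalities for the two objectives gives $B\|v_J-v_J'\|^2\le2\sqrt2\,\|v_J-v_J'\|$. That block's order therefore moves by at most $4/B$. At most one block contains the record, and it changes the average by at most $1/B$. $\square$

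**LEMMA 1.** *Let $G$ be a balanced design on $m$ iid feature vectors, with range $V$. An independent copy $x$ satisfies $x\in V$ and $x^\top G^+x\le14p$ with probability at least $1-2p/(m+1)$.*

*Proof.* Fix any $m+1$ feature vectors and work in their span, of dimension $r$. Let $M=\sum_j\omega_jx_jx_j^\top$ be a design of maximal determinant. Optimality gives $x_j^\top M^{-1}x_j\le r$ for all $j$ [Kiefer and Wolfowitz (1960)].

All but at most $2r$ indices have $\omega_j\le1/(2r)$. Fix such a $j$. Then $\det(M-\omega_jx_jx_j^\top)\ge\frac12\det M$. So the other $m$ vectors span the same space and carry a design $M'$ with $\det M'\ge\frac12\det M$.

Let $G$ be any balanced design on those $m$ vectors. The arithmetic–geometric mean inequality gives

$$\frac{\det M'}{\det G}\le\Big(\frac{\operatorname{tr}(G^{-1}M')}r\Big)^r\le(1+1/r)^r\le e .$$

Put $s=x_j^\top G^{-1}x_j$. Since $(rG+x_jx_j^\top)/(r+1)$ is a design on all the vectors,

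$$\det M\ge\Big(\frac r{r+1}\Big)^r\Big(1+\frac sr\Big)\det G\ge\frac{1+s/r}{2e^2}\det M.$$

Hence $s\le14r$. Exchangeability completes the proof. $\square$

*Proof. (Of Theorem 2)* By convexity and (2), it suffices to bound the regret of one unclipped rule $v_J\cdot\varphi$, where $\varphi=\varphi_J$.

Fix an in-range $w$ and condition on the block. Choose $v^*$ with first coordinate zero such that $v^*\cdot(1,Ux/\sqrt{14p})=w\cdot x$ on $V$. Then $\|v^*\|^2=14p\,w^\top Gw\le14p$. Off the event in Lemma 1, the rule $v^*\cdot\varphi$ orders zero and costs at most one. Averaging over the block gives

$$\mathbb ER(v^*\cdot\varphi)\le R(w)+2pB/n. \tag{5}$$

Let $N\ge n/2$ be the number of records outside the block, and add one independent record. Write $\ell_i(v)=C(v\cdot\varphi(x_i);d_i)$. Let $v$ minimize the objective on these $N+1$ records, and let $v^{-i}$ minimize it without record $i$.

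There are subgradients $s_i\in[-b,h]$ of the costs at $v$ such that $Bv+\sum_is_i\varphi(x_i)=0$. Thus $-s_i\varphi(x_i)$ is a subgradient at $v$ of the objective without record $i$. Strong convexity gives $\|v-v^{-i}\|\le\sqrt2|s_i|/B$, so

$$\ell_i(v^{-i})\le\ell_i(v)+2|s_i|/B.$$

The first coordinate of the optimality condition reads $\sum_is_i=-Bv_0$, where $v_0$ is the intercept. Since $|s|=2s^+-s=2(-s)^++s$,

$$\sum_i|s_i|\le2\beta(N+1)+B|v_0|.$$

Using $2|v_0|\le\frac B2\|v\|^2+\frac2B$ and then the optimality of $v$, we get

$$\sum_i\ell_i(v^{-i})\le\sum_i\ell_i(v^*)+7pB+\frac2B+\frac{4\beta(N+1)}B.$$

Divide by $N+1$ and take expectations. The left side becomes $\mathbb ER(v_J\cdot\varphi)$, and $(7pB+2/B)/(N+1)\le15pB/n$. Combining this with (5) proves the theorem. $\square$

### A.3. Stability of (NV-EW)

*Proof. (Of Proposition 2)* Let the samples differ at index $i$. Draw the pilot indices, the types of the steps and the range-step indices in advance, and use the same draws for both samples. Index $i$ is drawn with probability at most $(m+8\lambda T)/n=9pk/n$. Condition on draws that avoid it.

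Consider the transcript of all $\mu_t$, $H_t$ and $a_t$. Given a common past, $F_t$ is the same for both samples, so $(\mu_t,H_t)$ has the same conditional law. Given also these estimates, a range step acts identically on both.

In a gradient step, only the $i$th term of $g_t$ can differ. That term has $H_t$-norm at most $150/n$ for either sample, and it is zero unless the record is settled. Since $\eta\le2\lambda$, the two conditional laws of $\sqrt T H_t^{1/2}a_t$ are translates of the law of $\zeta_t$ whose shifts differ by a vector $u$ with

$$\|u\|\le600\lambda\sqrt T/n.$$

Let $\psi$ be the square root of the density of $\zeta_t$. It is Lipschitz on $\mathbb R^r$, and direct integration gives $\int\partial_j\psi\,\partial_l\psi=(\pi^2/4)\mathbf 1\{j=l\}$. Hence

$$\|\psi(\cdot-u)-\psi\|_2^2\le\|u\cdot\nabla\psi\|_2^2=\pi^2\|u\|^2/4.$$

So the two conditional laws have Hellinger affinity at least $1-\pi^2\|u\|^2/8$.

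Integrating out the rounds from last to first, the affinity $\mathcal A$ of the transcripts is at least the product of these uniform lower bounds. Since $\lambda T=pk$,

$$1-\mathcal A\le\frac{\pi^2}8\Big(\frac{600pk}n\Big)^2 .$$

Total variation distance is at most $\sqrt{2(1-\mathcal A)}\le300\pi pk/n$. The output is the same randomized function of the transcript for both samples, and $9+300\pi<1000$. Finally, clipped orders and their costs lie in $[0,1]$, which gives both stability claims. $\square$

### A.4. Cost of (NV-EW)

We use three published results.

**(F1)** [Lovász and Vempala (2007), Sec. 5.] One-dimensional marginals of log-concave densities are log-concave. If a real log-concave variable $Z$ has standard deviation $s$, then its density is at most $1/s$, each side of its mean has probability at least $1/e$, and $\mathbb P(|Z-\mathbb EZ|>ts)\le e^{1-t}$.

**(F2)** [Meyer and Pajor (1988).] Every $r$-dimensional central section of the unit $\ell_1$ ball of $\mathbb R^m$ has volume at most $2^r/r!$. Equivalently, $\int_Ee^{-\|u\|_1}du\le2^r$ for every $r$-dimensional subspace $E$.

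**(F3)** [Rounding and sampling algorithms of Lovász and Vempala (2006).] Let $F$ be convex and $L$-Lipschitz on a cube of side $\ell$ in $\mathbb R^r$. One can sample the density proportional to $e^{-F}$, to total variation error $\delta$, with a number of evaluations and operations polynomial in $r$, $\log(2+L\ell)$ and $1/\delta$.

The tail bound in (F1) gives $\mathbb E|Z-\mathbb EZ|^j\le e\,j!\,s^j$. Summing the exponential series yields

$$\log\mathbb Ee^{-Z}\le-\mathbb EZ+6s^2\qquad\text{when }s\le1/2. \tag{6}$$

The next lemma explains the range step. When the order is very uncertain, penalizing its overshoot removes enough mass to pay for the clipped order, whatever the demand.

**LEMMA 2.** *Let $Z$ be log-concave with standard deviation $s\ge100$, and let $|q-\mathbb EZ|\le s/1000$. For every $d\in[0,1]$,*

$$\log\mathbb Ee^{-o(Z)/8}\le-C(\mathrm{cl}(q);d)/8.$$

*Proof.* By (F1), each of the events $Z\le\mathbb EZ-s/10$ and $Z\ge\mathbb EZ+s/10$ has probability at least $1/e-1/10>1/4$.

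If $\mathrm{cl}(q)<d$, then $q<1$ and the cost is at most $b$. On the first event, $Z\le1-0.099s\le-8$, so $o(Z)\ge8b$. Since $b\le1$,

$$\log\mathbb Ee^{-o(Z)/8}\le-(1-e^{-b})/4\le-b/8.$$

If $\mathrm{cl}(q)>d$, then $q>0$ and the cost is at most $h$. On the second event, $Z\ge9$ and $o(Z)\ge8h$, so the same calculation applies. If $\mathrm{cl}(q)=d$, the claim follows from $o\ge0$. $\square$

*Proof. (Of Theorem 3)* The first inequality is Jensen's. For the second, modify the procedure so that it uses the exact moments whenever (3) fails. The two versions agree with probability at least $1-\lambda$, and clipped costs are at most one. At a price of $\lambda$ in the bound, we may therefore assume (3) in every round.

*Step 1: records that are not retained.* Add one more uniform draw to the pilot. Consider the leverages $x^\top M^+x$ of the $m+1$ vectors, where $M$ is the sum of their matrices $xx^\top$. They sum to at most $p$.

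The added vector has leverage $1$ if it is outside $V$, and $\|Ux\|^2/(1+\|Ux\|^2)$ otherwise. If it is not retained, its leverage exceeds $1/2$. By exchangeability, the expected fraction of records not retained is at most $2p/(m+1)\le2\lambda$. These records add at most $2\lambda$ to the expected excess cost.

*Step 2: the potential.* Let $w^*$ solve the linear program. Comparison with the default rule gives $\hat R(w^*)\le\beta$. Since $o(q)\ge\beta(|q|-1)$, (2) implies

$$\frac1n\sum_i|w^*\cdot x_i|\le2. \tag{7}$$

Define $v^*\in\mathbb R^r$ by $v^*\cdot Ux=w^*\cdot x$ on $V$. Then $\|v^*\|^2=\sum_j(w^*\cdot\tilde x_j)^2\le4mn^2$, so $\|v^*\|\le2n^2$.

Let $\nu$ be uniform on $v^*+[-\lambda,\lambda]^r\subset Q$. It has mean $v^*$, and

$$\mathbb E_\nu|(v-v^*)\cdot y|\le\lambda\qquad\text{when }\|y\|\le1. \tag{8}$$

Our potential is $\Psi_t=\mathrm{KL}(\nu\,\|\,\pi_t)\ge0$.

The map $v\mapsto(v\cdot U\tilde x_j)_{j\le m}$ is an isometry, so (F2) gives $\int_Qe^{-F_1}\le(2/\lambda)^r$. The entropy of $\nu$ is $r\log(2\lambda)$, and $\|U\tilde x_j\|\le1$. Hence

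$$\Psi_1\le\lambda\sum_j|w^*\cdot\tilde x_j|+\lambda^2m+2r\log k.$$

By (7),

$$\mathbb E\Psi_1\le p(3+2\log k). \tag{9}$$

Whenever $F_{t+1}=F_t+f$, the potential changes by

$$\Psi_{t+1}-\Psi_t=\mathbb E_\nu f+\log\mathbb E_{\pi_t}e^{-f}. \tag{10}$$

For the next two steps, condition on everything up to and including $(\mu_t,H_t)$, and put

$$\Delta_{t,i}=C(\mathrm{cl}(\mu_t\cdot y_i);d_i)-C(w^*\cdot x_i;d_i).$$

*Step 3: a range step.* Suppose the drawn record $i$ is uncertain. By (3), the variable $Z=v\cdot y_i$ has standard deviation $s>150/\sqrt2>100$ under $\pi_t$, and $|\mu_t\cdot y_i-\mathbb EZ|\le\lambda s$. So Lemma 2 applies with $q=\mu_t\cdot y_i$.

By (8) and (2), $\mathbb E_\nu o(v\cdot y_i)\le C(w^*\cdot x_i;d_i)+\lambda$. Thus (10) gives $\Psi_{t+1}-\Psi_t\le(\lambda-\Delta_{t,i})/8$. Averaging over the drawn index,

$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\text{range step}]\le-\frac1{8n}\sum_{i\text{ uncertain}}\Delta_{t,i}+\frac\lambda8. \tag{11}$$

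*Step 4: a gradient step.* We have $\|g_t\|_{H_t}\le150$ and $T^{-1/2}\|\zeta_t\|\le\sqrt{p/T}=\lambda$. Therefore

$$\|a_t\|_{\Sigma_t}\le\|a_t\|_{H_t}\le301\lambda\le1/2.$$

By (10) and (6), $\Psi_{t+1}-\Psi_t\le a_t\cdot(v^*-\bar v_t)+c\lambda^2$.

The noise has mean zero, and (3) gives $|g_t\cdot(\mu_t-\bar v_t)|\le150\lambda$. Convexity of the cost and (2) give $g_t\cdot(\mu_t-v^*)\ge n^{-1}\sum_{i\text{ settled}}\Delta_{t,i}$. Hence

$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\text{gradient step}]\le-\frac\eta n\sum_{i\text{ settled}}\Delta_{t,i}+c\lambda^2. \tag{12}$$

*Step 5: summation.* Weight (11) by $8\lambda$ and (12) by $1-8\lambda$. Both kinds of record then receive the same coefficient:

$$\mathbb E\Psi_{t+1}-\mathbb E\Psi_t\le-\lambda\,\mathbb E\Big[\frac1n\sum_{i\text{ retained}}\Delta_{t,i}\Big]+c\lambda^2.$$

Sum over $t$, use $\Psi_{T+1}\ge0$ and (9), and divide by $\lambda T=pk$. This gives

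$$\mathbb E\Big[\frac1n\sum_{i\text{ retained}}\Delta_{\tau,i}\Big]\le\frac{3+2\log k}k+\frac ck.$$

Together with Step 1, this proves the cost bound.

*Step 6: running time.* Let $L_t\ge1$ be a Lipschitz constant of $F_t$. We may take $L_1=p$.

Given the other coordinates, any coordinate of $v\sim\pi_t$ has an $L_t$-Lipschitz log-density on an interval of length at least $2/L_t$. That density is at most $eL_t$, so the conditional variance is at least $1/(12e^2L_t^2)$. Every unit vector has a coordinate of absolute value at least $p^{-1/2}$. It follows that

$$\Sigma_t\succeq I/(100pL_t^2).$$

While (3) holds, we therefore have $\|a_t\|\le5\sqrt p\,L_t$, and we may take $L_{t+1}=6\sqrt p\,L_t$ after either kind of step. Thus $\log L_t\le cT\log(2p)$, and (F3) samples $\pi_t$ in polynomial time.

By (F1), every standardized marginal of $\pi_t$ has fourth moment at most $c$. By Chebyshev's inequality, polynomially many independent samples, each drawn to inverse-polynomial accuracy, give (3) with failure probability at most $\lambda/T$. Here $\mu_t$ is the sample mean and $H_t$ is $3/2$ times the sample covariance.

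We give this routine a fixed polynomial budget, sufficient whenever (3) has held so far. It returns $(0,I)$ if it exceeds the budget or obtains a singular matrix. This does not affect Proposition 2, whose proof never used (3). There are $T\le n^2$ rounds, so the total time is polynomial. $\square$

*Proof. (Of Theorem 4)* For $s\ge0$, the set $\{(x,d):C(\mathrm{cl}(w\cdot x);d)>s\}$ equals

$$\{b(d-w\cdot x)>s,\ bd>s\}\ \cup\ \{h(w\cdot x-d)>s,\ h(1-d)>s\}.$$

It is built from four halfspaces in $\mathbb R^{p+1}$. The logarithm of the growth function of these sets at $2n$ points is therefore at most $cp\log(en/p)$.

The relative VC inequality [Boucheron et al. (2005), Theorem 5.1] then shows that, with probability at least $1-\delta$, every such set $E$ satisfies

$$P(E)\le P_n(E)+c\sqrt{P_n(E)\Lambda/n}+c\Lambda/n,$$

where $P_n$ is the empirical distribution. Integrate over $s\in[0,1]$ and over $W$, using concavity of the square root. With $\bar R=\mathbb E_W\hat R(\mathrm{cl}(W\cdot x))$, we obtain

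$$\mathbb E_WR(\mathrm{cl}(W\cdot x))\le\bar R+c\sqrt{\bar R\Lambda/n}+c\Lambda/n.$$

Now apply Theorem 3, the bound $\mathrm{LP}(S)\le\beta$, and the inequality $\sqrt{(\beta+u)z}\le\sqrt{\beta z}+u+z$ for $u,z\ge0$. $\square$

*Proof. (Of Corollary 1)* For $\alpha>1$ we have $\Phi(1)\le2\Phi(\alpha)$, so assume $\alpha\le1$. If $\Phi(\alpha)=\beta$ or $\alpha n<10^6p$, the default rule proves both parts. Assume that neither holds.

For (i), take $B=\max\{\lceil8/\alpha\rceil,\lceil\sqrt{\beta n/p}\,\rceil\}\le n$. Each program is strongly convex and has $\|\varphi_J\|^2\le2$, so the subgradient method solves it to Euclidean accuracy $1/n$ in polynomial time. This error adds at most $3/n$ to the stability and $2/n$ to the regret. Proposition 1 gives stability $8/B\le\alpha$, and Theorem 2 gives regret at most $c(p/(\alpha n)+\sqrt{\beta p/n})$.

For (ii), take $k=\lfloor\alpha n/(1000p)\rfloor$. Proposition 2 gives stability $\alpha$. Integrate the tail bound in Theorem 4, and use $\mathbb E\,\mathrm{LP}(S)\le\inf_wR(w)$. $\square$

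## Appendix B: Why Simpler Methods Fail

### B.1. The linear program

Take $b=h$, $x=(1,z)$ and $n\ge5$. Let the sample consist of $n-2$ copies of $(z,d)=(0,0)$, one record $(1/2,0)$ and one record $(1,1)$. The unique minimizer of

$$(n-2)|w_1|+|w_1+w_2/2|+|w_1+w_2-1|$$

is $(0,1)$. If the last record is deleted, the unique minimizer is $(0,0)$. The order at $z=1$ moves across the whole demand range for every $n$, which contradicts (1).

No choice of penalty repairs this while the output remains a single, deterministically chosen linear rule.

**PROPOSITION 3 (Stable linear rules cannot learn).** *Let $x=(1,z)$ with $z\in[0,1]$. Suppose a deterministic algorithm always returns a linear or clipped linear rule and is $\alpha$-stable with $\alpha\le(b+h)\bar D/8$. For every $n$, its regret is at least $(b\wedge h)\bar D/4$ on some distribution under which demand is exactly linear.*

*Proof.* Let $f_S(z)$ be the clipped order. By (4), neighbors give functions within $1/4$ of each other. Say that $f$ *jumps within* $t$ if $f(\frac12-t)=0$ and $f(\frac12+t)=1$.

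If $f_S$ jumps within $t\le1/4$, a neighbor's rule is at most $1/4$ at $\frac12-t$ and at least $3/4$ at $\frac12+t$. Its unclipped slope is then at least $1/(4t)$, so it jumps within $2t$.

Put $\delta=2^{-n-2}$. Suppose some $S$ has $f_S(\frac12+\delta)-f_S(\frac12)\ge\frac12$. That rule jumps within $2\delta$. Every sample is at most $n$ replacements from $S$, so every rule jumps within $1/2$ and orders zero at $z=0$. The point mass at $(z,d)=(0,1)$ then gives regret at least $b$.

If there is no such $S$, let $(z,d)$ be uniform on $(\frac12,0)$ and $(\frac12+\delta,1)$. Every rule the algorithm returns costs at least $\frac12[hf_S(\frac12)+b(1-f_S(\frac12+\delta))]\ge\beta/4$, while a linear rule costs zero. $\square$

### B.2. A fixed feature map

The proof of Theorem 2 represents the competitor as $v\cdot\varphi$, with $\varphi$ bounded and $\|v\|^2=O(p)$. No single map does this for all good linear rules, even approximately.

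Malykhin (2022) showed that, for some $\delta>0$ and all large $N$, the first $N$ Walsh functions $\chi_a$ lie within $L_1$ distance $N^{-\delta}$ of a space of dimension $N^{1-\delta}$. Use a basis of that space and a constant as the features, and take $b=h=1$. Each demand function $(1+\chi_a)/2$ then has a linear rule of cost at most $N^{-\delta}$.

Now fix any map $\varphi$ with $\|\varphi\|\le1$. By Bessel's inequality, some nonconstant $\chi_a$ has $\|\mathbb E[\chi_a\varphi]\|^2\le1/(N-1)$. A rule $v\cdot\varphi$ that costs at most $1/4$ for this demand must satisfy $v\cdot\mathbb E[\chi_a\varphi]\ge1/4$. Hence $\|v\|^2\ge(N-1)/16$, which exceeds $p$ by a polynomial factor. This is why (NV-EW) lets the observed demands shape its geometry.
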